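# Long-term Fairness at the Offline Cost: Horizon-Free Guarantees for Real-time Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-term fairness constraint requires the disparities between groups to cancel over time. Its natural benchmark is the offline optimum, which knows all future costs and constraints. Existing guarantees against this benchmark on general inputs grow with the horizon $T$, even when the largest unfairness $B$ that the optimum ever accumulates is bounded. This paper determines when the horizon can be removed. For two groups and a bounded optimal multiplier, a pricing algorithm that knows neither $B$ nor $T$ has offline regret and cumulative unfairness $O(B+1)$ on every sequence. This order is optimal, and it requires no convexity, statistical model or slow variation. For more groups, such a guarantee is possible if and only if the directions in which disparity can be traded form a finite set. The condition holds for individual approval decisions and for fixed networks with arbitrary separable convex costs. For three groups with general convex costs, the optimal rate is instead $\Theta(\sqrt{BT})$. The main construction is a sequence of prices that has finite total length and still keeps unfairness bounded.

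## I. Introduction

Automated systems approve loans and clear energy markets one time slot after another. Parity between groups in every slot can be expensive or infeasible. Du, Muthirayan, Khargonekar and Shen [1] therefore ask only that the signed disparities sum to zero. Their algorithm, LoTFair, has cumulative unfairness $O(T^{2/3})$. Its regret theorem, however, compares with decisions that are fair in every slot, which is the requirement that the long-term formulation was meant to remove. As [1] points out, the actual solution of the problem is the offline optimum.

Much less is known about that benchmark. In the worst case it cannot be approached [2]. Chen, Ling and Giannakis [3] bound the gap between the two benchmarks by $2T$ times the total variation of the dual functions. This is already linear in $T$ after one change of constant size.

A more informative parameter is the largest imbalance $B$ that the offline optimum itself accumulates. Liang and Modiano [4] introduced it for queueing networks. Their bounds are free of $T$ only when there are finitely many kinds of slots and the optimum balances in every window of known length. Dual gradient methods have been analyzed on arbitrary sample paths [5], on stochastic and periodic inputs [6], and through an earth mover's distance [7]. In terms of $B$, the bound of [7] contains the term $\sqrt{BT}$. Horizon-free bounds on the imbalance alone are classical for finite systems, as in the perceptron cycling theorem [8] and scheduling with finite rate sets [9], but they do not control cost.

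This paper removes the horizon from both regret and unfairness, with costs that may change arbitrarily, and identifies exactly when this is possible.

| System | Minimax offline regret plus unfairness |
|---|---|
| Two groups, arbitrary costs | $\Theta(B)$ |
| Any number of groups, finitely many trade directions | $\Theta(B)$ |
| Any infinite set of trade directions | Unbounded as $T\to\infty$ |
| Three groups, general convex costs | $\Theta(\sqrt{BT})$ |

Section II states the model, Section III gives the algorithm, and Section IV treats classification and electricity markets. Section V contains the theorems, and Section VI evaluates them on common inputs. Proofs are in the appendices.

## II. Problem Formulation

Slot $t$ has a decision set $\mathcal X_t$, a cost $f_t:\mathcal X_t\to\mathbb R$ and a disparity $g_t:\mathcal X_t\to\mathbb R^m$. With $m+1$ groups, the coordinates of $g_t$ may compare each group's outcome with that of a reference group. The setting of [1] has $m=1$. The sequence of slots is arbitrary, and all norms are Euclidean. The offline problem is

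$$
\mathrm{OPT}_T=\min_{u_1,\dots,u_T}\ \sum_{t=1}^T f_t(u_t)\qquad\text{s.t.}\quad \sum_{t=1}^T g_t(u_t)=0. \tag{1}
$$

A benchmark decision $u_t$ may be a finitely supported lottery on $\mathcal X_t$, with $f_t(u_t)$ and $g_t(u_t)$ denoting expectations. This can only strengthen the benchmark. We write $x^{\rm off}$ for a solution of (1), and set $\mathrm{OPT}_T=\infty$ if there is none.

A *response* to a price $\lambda\in\mathbb R^m$ is any minimizer of $f_t(x)+\langle\lambda,g_t(x)\rangle$ over $\mathcal X_t$. In slot $t$ the learner posts a price based on the past, and the slot is cleared by a response $x_t$, with ties broken arbitrarily. The decision thus uses the current slot's data, as in [4]–[6]. In [1] the functions are revealed only after the decision, and Corollary 2 treats that protocol.

Let $x$ and $x'$ respond to $\lambda$ and $\lambda'$. Adding their optimality inequalities gives

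$$
\langle g_t(x)-g_t(x'),\ \lambda'-\lambda\rangle\ge0. \tag{2}
$$

We need a refinement of (2). For a set $\mathcal D=-\mathcal D$ of unit vectors, let $\mathcal C_{\mathcal D}(\eta)$ consist of $0$ and all nonnegative combinations of vectors $a\in\mathcal D$ with $\langle a,\eta\rangle\ge0$. Call $\mathcal D$ an *exchange set* for the sequence if

$$
g_t(x)-g_t(x')\in\mathcal C_{\mathcal D}(\lambda'-\lambda) \tag{3}
$$

for all slots, all prices $\lambda,\lambda'$ and all corresponding responses $x,x'$. In words, a price change acts through elementary trades with directions in $\mathcal D$, and each trade obeys (2).

By (2), the whole unit sphere is always an exchange set. In particular, **every two-group system has the finite exchange set $\{-1,1\}$.**

## III. Method

Summation by parts bounds regret by the length of the price path times the peak imbalance. Dual ascent keeps moving its price, so its path can have length proportional to $T$. Bisection gives a path of finite length, but every step may add to the imbalance. Our method alternates bisection with repayment.

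A *pricing rule* on a Euclidean space $E$ outputs $\nu_t\in E$ and then reads an input $w_t\in E$ with $\|w_t\|\le1$. We write $Q$ for the sum of its inputs so far. Fix a price bound $\Lambda>0$ and a bound $M>0$ on $\|g_t\|$. To run a rule with *tolerance* $b\ge M$, post $\lambda_t=\Lambda\nu_t$ and feed it $w_t=g_t(x_t)/b$.

Lemma 1 in Appendix A gives each rule below two constants: $L$ bounds the length of its output path, and $K$ bounds $\|Q\|$.

**Algorithm 1: Bisect and repay in dimension one.** Set $c=0$ and $\rho=1$. Repeat the following epoch.

1. Output $c$ until $|Q|>2$. Let $s=\operatorname{sign}Q$.
2. Output $c+\frac32s\rho$ until $sQ\le1$.
3. Set $c\leftarrow c+s\rho/2$ and $\rho\leftarrow\rho/2$.

In higher dimension, trades orthogonal to a tested direction can be arbitrarily large and hide the signal in that direction. We control them with a rule of lower dimension. Induction on dimension combined with compactness is an idea from the proof of the perceptron cycling theorem [8]. Here it must also locate an unknown price along a path of finite length.

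Let $\dim E\ge2$ and let $\mathcal D\subset E$ be finite. For a unit vector $\theta$, let $\pi_\theta$ be the projection onto $\theta^\perp$. Let $K_\theta,L_\theta$ be the constants of the rule for $(\theta^\perp,\mathcal D\cap\theta^\perp)$, and put

$$
\sigma_\theta=\min\big(\{1\}\cup\{|\langle a,\theta\rangle|:a\in\mathcal D\setminus\theta^\perp\}\big)>0,
$$

$$
\kappa_\theta=1+2/\sigma_\theta,\qquad H_\theta=K_\theta\kappa_\theta+2,\qquad A_\theta=(L_\theta+2)/\sigma_\theta .
$$

**Probe$(\theta,p,r)$.** Start a fresh copy of the rule for $(\theta^\perp,\mathcal D\cap\theta^\perp)$. When it outputs $\nu'_t$, output $p+r\nu'_t$, and then feed it $\pi_\theta w_t/\kappa_\theta$. Let $W$ be the sum of the inputs $w_t$ since the probe began. Stop and return $W$ as soon as $\|W\|>H_\theta-1$. A probe may run forever.

Two finite lists are fixed in advance.

- The pairs $(p,p')$ in the closed unit ball with $\|p-p'\|\ge\frac12$ form a compact set. Give each pair the direction $\theta=(p-p')/\|p-p'\|$ and the radius $r=1/(4A_\theta)$. Let $U,U'$ be the open balls of radius $r$ around $p,p'$. Choose pairs $i=1,\dots,N$ whose products $U_i\times U_i'$ cover the compact set.
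- Choose a finite set $\Theta$ of unit vectors such that every unit vector is within $1/(2H_\theta)$ of some $\theta\in\Theta$. This is possible because the sphere is compact.

Let $H$ be the largest $H_\theta$ over the directions in the two lists.

**Algorithm 2: Bisect and repay in higher dimension.** Set $c=0$ and $\rho=1$. Repeat the following epoch.

1. Let $S$ be the closed unit ball. For $i=1,\dots,N$, run Probe$(\theta_i,\ c+\rho(p_i+p_i')/2,\ \rho r_i)$. Delete $U_i'$ from $S$ if $\langle\theta_i,W\rangle>0$, and delete $U_i$ otherwise.
2. While $\|Q\|>2H^2$, but at most $\lceil4NH\rceil$ times, choose $\theta\in\Theta$ within $1/(2H_\theta)$ of $Q/\|Q\|$ and run Probe$(\theta,\ c+\rho A_\theta\theta,\ \rho)$.
3. Pick $s\in S$, or $s=0$ if $S$ is empty. Set $c\leftarrow c+\rho s$ and $\rho\leftarrow\rho/2$.

With a given tolerance, these rules observe only the realized disparities. The tolerance can be chosen automatically if past slots are stored.

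**Algorithm 3: Unknown tolerance.** For $j\ge0$, let copy $j$ be the rule for $(\mathbb R^m,\mathcal D)$, simulated from slot 1 with tolerance $b_j=2^jM$. Discard a copy once its own cumulative disparity has norm above $Kb_j$. In each slot, take the decision of the lowest copy not yet discarded.

A copy need only be started, by replaying the stored slots, when all lower copies have been discarded. Hence $T$ slots require $O(T\log T)$ response computations.

## IV. Practical Applications

Both applications in [1] have two groups, so (3) holds for them automatically. The following extensions allow any number of groups. Appendix D verifies (3) for each.

### A. Classification

Each applicant $i$ in slot $t$ receives a decision $x^i$ from a compact subset of $[0,1]$, at expected loss $f_t^i(x^i)$. Let $\chi_t^i\in\{0,1\}^m$ record membership in $m$ possibly overlapping groups, and let $\bar\chi$ be the vector of target shares. Set

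$$
f_t(x)=\sum_i f_t^i(x^i),\qquad g_t(x)=\sum_i x^i(\chi_t^i-\bar\chi).
$$

The constraint in (1) then gives each group its target share of all approvals. The normalized nonzero vectors $\pm(\chi-\bar\chi)$, with $\chi\in\{0,1\}^m$, form a finite exchange set. Decisions may be binary, and losses may be nonconvex.

### B. Peer-to-peer Electricity Market

Collect the trades, net positions and line flows in one vector $x$, and let

$$
\mathcal X_t=\{x:\mathbf Ax=h_t,\ \underline x_t\le x\le\bar x_t\},\qquad f_t(x)=\sum_i f_t^i(x^i),\qquad g_t(x)=\mathbf Gx+g_t^0 .
$$

The grid matrix $\mathbf A$ and the group weights $\mathbf G$ are fixed. Supplies, demands, capacities, the offsets $g_t^0$ and the convex bid curves $f_t^i$ may all change arbitrarily. There is a finite exchange set that depends only on $\mathbf A$ and $\mathbf G$.

## V. Performance Analysis

### A. Performance Metrics

Following [1], the offline regret and the dynamic fairness are

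$$
\mathcal R_T^{\rm off}=\sum_{t=1}^Tf_t(x_t)-\mathrm{OPT}_T,\qquad \mathcal F_T=\sum_{t=1}^Tg_t(x_t).
$$

The *peak unfairness* of a trajectory $u$ is

$$
B_T(u)=\max_{t\le T}\Big\|\sum_{s\le t}g_s(u_s)\Big\|.
$$

Call $u$ *priced* if there is a single $\lambda^*$ with $\|\lambda^*\|\le\Lambda$ such that every $u_t$ is supported on responses to $\lambda^*$. Define

$$
\beta_T=\inf\{B_T(u):u\text{ is priced}\}.
$$

This quantity is defined for every sequence. If (1) has a Lagrange multiplier of norm at most $\Lambda$, then every solution of (1) is priced, and so $\beta_T\le B_T(x^{\rm off})$.

### B. Performance Bounds

*Assumption 1:* Each $\mathcal X_t$ is nonempty and compact, $f_t$ and $g_t$ are continuous, and $\|g_t\|\le M$.

*Assumption 2:* The sequence has a known finite exchange set $\mathcal D$. This is automatic for two groups.

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $C$, depending only on $m$ and $\mathcal D$, such that Algorithm 3 satisfies

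$$
\max_{t\le T}\|\mathcal F_t\|\le C(\beta_T+M),\qquad \mathcal R_T^{\rm off}\le C\Lambda(\beta_T+M)
$$

on every sequence and for every $T$. For two groups, Algorithm 1 alone, with any tolerance satisfying $b\ge M$ and $b>2\beta_T$, gives the bounds $4b$ and $46\Lambda b$.

*Proof: see Appendix A.*

Theorem 1 allows slots in which no fair decision exists. Under the two-sided Slater condition of [1], the online decisions can be made exactly feasible for (1).

*Assumption 3:* Each $g_t(\mathcal X_t)$ contains the ball of radius $\epsilon>0$ around $0$, each $f_t$ varies by at most $\Delta$ on $\mathcal X_t$, and $\Lambda=\Delta/\epsilon$.

**Corollary 1.** Under Assumptions 1–3, a learner that knows $T$ and sees each slot before deciding can guarantee

$$
\mathcal F_T=0,\qquad \max_{t\le T}\|\mathcal F_t\|\le C\big(B_T(x^{\rm off})+M\big),\qquad \mathcal R_T^{\rm off}\le(2C+2)\Lambda\big(B_T(x^{\rm off})+M\big).
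$$

**Corollary 2.** Suppose Assumptions 1–3 hold, $\mathcal X_t=\mathcal X$, and $f_t,g_t$ are revealed only after the decision. Let

$$
V_f=\sum_{t<T}\max_{\mathcal X}|f_{t+1}-f_t|,\qquad V_g=\sum_{t<T}\max_{\mathcal X}\|g_{t+1}-g_t\|.
$$

Then the bounds of Theorem 1 are attainable with $V_g+M$ added to the unfairness and $2V_f+\Delta$ added to the regret.

*Proofs: see Appendix B.*

We next show that the order in Theorem 1 is optimal and that Assumption 2 is necessary. Normalize $M=\Lambda=1$. For any nonempty symmetric set $\mathcal D$ of unit vectors, define

$$
\mathcal V_{\mathcal D}(B,T)=\inf_{\text{policies}}\ \sup_{\text{sequences}}\ \mathbb E\big[\mathcal R_T^{\rm off}+\|\mathcal F_T\|\big].
$$

The supremum is over sequences that satisfy Assumption 1, have exchange set $\mathcal D$, make (1) feasible, and have $\beta_T\le B$. Policies may randomize, know $B$ and $T$, and see each slot before deciding.

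**Theorem 2.** Let $1\le B\le T/2$ be integers. Implied constants depend only on $m$ and $\mathcal D$.

- **(a)** Always $\mathcal V_{\mathcal D}(B,T)\ge B$. Hence $\mathcal V_{\mathcal D}(B,T)=\Theta(B)$ if $\mathcal D$ is finite.
- **(b)** If $\mathcal D$ is infinite, then $\mathcal V_{\mathcal D}(B,T)/B\to\infty$ as $T/B\to\infty$.
- **(c)** If $\mathcal D$ contains a nonconstant continuous curve, then $\mathcal V_{\mathcal D}(B,T)=\Theta(\sqrt{BT})$.
- **(d)** If $m=2$ and $\mathcal D$ is finite, then $\mathcal V_{\mathcal D}(B,T)\ge(|\mathcal D|-6)B/12$ for all large $T/B$.

For three groups, the lower bound $\Omega(\sqrt{BT})$ also holds when every $\mathcal X_t$ is the unit disc, $g_t(x)=x$, and the costs are convex and 1-Lipschitz.

*Proof: see Appendix C.*

Thus a horizon-free guarantee exists if and only if $\mathcal D$ is finite.

The instance for part (a) also bears on [1, Appendix C], which states the bound of [3] without its factor $T$. With $B=T/2$, the dual functions of that instance have total variation 1, while the per-slot and offline benchmarks differ by $T/2$. The factor therefore cannot be dropped.

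## VI. Examples

Suppose Assumptions 1–3 hold. Algorithm 3 handles each of the following inputs without being told which one it faces. The orders treat $M$ and $\Lambda$ as constants.

**1. Periodic inputs.** If the slots have period $p$, repeating the offline optimum of one period shows that $\beta_T\le pM$. Regret and unfairness are $O(p)$ at all horizons. The dual ascent bound in Appendix C is $O(\sqrt{pT})$.

**2. Periodic inputs with noise.** Let the slots be independent, with finitely supported laws of period $p$. Apply the duality argument of Appendix B to the probability-weighted problem over one period. It gives a priced trajectory with independent disparities whose means sum to zero over each period. Doob's inequality gives $\mathbb E\beta_T\le pM+2M\sqrt T$. Expected regret and unfairness are therefore $O(p+\sqrt T)$.

**3. Disruptions.** Suppose $k$ slots are replaced by arbitrary slots satisfying Assumptions 1 and 2. Responding to the same price in the new slots shows that $\beta_T$ grows by at most $2kM$. Both bounds increase by $O(k)$.

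## VII. Conclusion

For two groups, and for any number of groups with a finite exchange set, the loss from not knowing the future is proportional to the peak unfairness of the offline optimum. With any infinite exchange set, the worst-case loss must grow with the horizon.

The two-group rule is simple and has explicit constants. For more groups the constants come from a recursive covering argument and are very large. Theorem 2(d) shows that they must grow at least linearly in $|\mathcal D|$ for three groups, and their true size remains open.

## Appendix A: Proof of Theorem 1

Say that a finite run of a pricing rule is *driven by* $\nu^*$ if there are vectors $y_t\in\mathcal C_{\mathcal D}(\nu^*-\nu_t)$ such that

$$
\Big\|\sum_{t\in I}(w_t-y_t)\Big\|\le1\quad\text{for every interval }I\text{ of the run}. \tag{4}
$$

The proof uses two lemmas, which are proved in Appendices E and F.

**Lemma 1.** For every Euclidean space $E$ of positive finite dimension and every finite $\mathcal D\subset E$, the rule for $(E,\mathcal D)$ has finite constants $K,L$ with the following properties.

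1. On every run, $\sum_t\|\nu_t-\nu_{t-1}\|\le L$, where $\nu_0=0$.
2. On every run driven by some $\nu^*$ with $\|\nu^*\|\le1$, we have $\|Q\|\le K$ at all times.

In dimension one, $K=4$ and $L=5$.

**Lemma 2.** Suppose $x_t$ responds to $\lambda_t$ for $t\le n$, and $\sum_{t\le n}\|\lambda_t-\lambda_{t-1}\|\le\ell$ with $\lambda_0=0$. Then every trajectory $u$ satisfies

$$
\sum_{t\le n}\big(f_t(x_t)-f_t(u_t)\big)\le2\ell\big(B_n(x)+B_n(u)\big).
$$

**A fixed tolerance.** Let $b\ge M$ and $b>2\beta_T$. Choose a priced trajectory $u$, with price $\lambda^*$, such that $B_T(u)\le b/2$. Put

$$
y_t=\big(g_t(x_t)-g_t(u_t)\big)/b .
$$

By (3) and convexity of the cone, $y_t\in\mathcal C_{\mathcal D}(\lambda^*/\Lambda-\nu_t)$. Also $w_t-y_t=g_t(u_t)/b$, whose sum over any interval has norm at most $2B_T(u)/b\le1$. The run is therefore driven by $\lambda^*/\Lambda$, and Lemma 1 gives

$$
B_T(x)\le Kb. \tag{5}
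$$

Since $u$ minimizes the Lagrangian of (1) at $\lambda^*$,

$$
\sum_t f_t(u_t)\le\mathrm{OPT}_T-\Big\langle\lambda^*,\sum_tg_t(u_t)\Big\rangle\le\mathrm{OPT}_T+\Lambda b/2. \tag{6}
$$

Lemma 2 with $\ell=L\Lambda$ now gives $\mathcal R_T^{\rm off}\le\big((2K+1)L+\frac12\big)\Lambda b$. With $K=4$ and $L=5$, this proves the two-group statement.

**Algorithm 3.** Let $k$ be the least index with $b_k>2\beta_T$, so that $b_k\le\max\{M,4\beta_T\}$. Take $u$ as above for $b=b_k$. By (5), copy $k$ is not discarded during the first $T$ slots.

List the copies actually followed, in increasing order. Denote their simulated trajectories by $x^1,\dots,x^r$, their tolerances by $d_1<\dots<d_r\le b_k$, and their last slots of use by $t_1<\dots<t_r=T$. Then $\sum_sd_s\le2b_k$. The $s$th copy had not been discarded before slot $t_s$, so

$$
B_{t_s}(x^s)\le Kd_s+M\le(K+1)d_s .
$$

At any time, its contribution to the real cumulative disparity is a difference of two of its partial sums. Hence

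$$
B_T(x)\le2(K+1)\sum_sd_s\le4(K+1)b_k .
$$

For the cost, telescoping gives

$$
\sum_{t\le T}\big(f_t(x_t)-f_t(u_t)\big)=\sum_{s<r}\sum_{t\le t_s}\big(f_t(x_t^s)-f_t(x_t^{s+1})\big)+\sum_{t\le T}\big(f_t(x_t^r)-f_t(u_t)\big).
$$

Apply Lemma 2 to each of these $r$ comparisons. Each $d_s$ occurs at most twice, so the total is at most $2L\Lambda\big(4(K+1)b_k+b_k/2\big)$. Adding (6) completes the proof. ∎

## Appendix B: Proofs of the Corollaries

**Corollary 1.** Let $\Phi(z)$ be the value of (1) with right-hand side $z$. It is convex because lotteries are allowed. By Assumption 3, it is finite on the ball of radius $\epsilon T$ and varies there by at most $\Delta T$. It therefore has a subgradient $-\lambda^*$ at $0$, with $\|\lambda^*\|\le\Delta/\epsilon$.

Consequently every trajectory satisfies

$$
\sum_t\big(f_t(u_t)+\langle\lambda^*,g_t(u_t)\rangle\big)\ge\Phi(0),
$$

with equality for $x^{\rm off}$. Thus $x^{\rm off}$ is priced, and $\beta_T\le B_T(x^{\rm off})$.

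Follow Algorithm 3 up to the first time $\tau\ge0$ with

$$
\|\mathcal F_\tau\|+M>\epsilon(T-\tau-1).
$$

Then $\tau\le T-1$, and minimality gives $\|\mathcal F_\tau\|\le\epsilon(T-\tau)$. In every remaining slot, choose a decision with disparity $-\mathcal F_\tau/(T-\tau)$. This makes $\mathcal F_T=0$ without increasing the peak. Compared with continuing Algorithm 3, the extra cost is at most

$$
\Delta(T-\tau)\le\Lambda\big(\epsilon+\|\mathcal F_\tau\|+M\big).
$$

Since $\epsilon\le M$, Theorem 1 gives the claim. ∎

**Corollary 2.** Simulate Algorithm 3 on the revealed slots. Play any $\hat x_1$, and then play $\hat x_t=x_{t-1}$. The cumulative disparity after slot $t$ differs from that of the simulation after slot $t-1$ by at most $M+V_g$. The total cost exceeds that of the simulation by at most

$$
V_f+f_1(\hat x_1)-f_T(x_T)\le2V_f+\Delta .\qquad∎
$$

## Appendix C: Proof of Theorem 2

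**Part (a).** This is a two-phase construction of the kind used in [2] and [4]. Fix $a\in\mathcal D$ and $\omega\in\{-1,1\}$. Let $\mathcal X_t=[-1,1]$ and $g_t(x)=xa$. Let $f_t=0$ for $t\le T-B$, and $f_t(x)=\omega x$ afterwards.

An optimal trajectory plays $-\omega$ in the last $B$ slots, $\omega$ in the preceding $B$ slots, and $0$ elsewhere. It has cost $-B$, price $0$ and peak $B$. Every policy therefore satisfies

$$
\mathcal R_T^{\rm off}+\|\mathcal F_T\|=B+\omega\sum_{t>T-B}x_t+\Big|\sum_{t\le T}x_t\Big|\ \ge\ B-\omega\sum_{t\le T-B}x_t .
$$

The law of the last sum does not depend on $\omega$. One of the two signs gives expectation at least $B$. The upper bound for finite $\mathcal D$ is Theorem 1.

**A construction for parts (b)–(d).** The idea of pushing the learner along a tangent comes from balancing games [10]. Suppose $e_1,e_2$ are orthonormal, and $a_1,\dots,a_n\in\mathcal D$, with $n\ge3$, satisfy

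$$
\langle a_i,e_1\rangle\ge\tfrac12,\qquad s_i:=\frac{\langle a_i,e_2\rangle}{\langle a_i,e_1\rangle},\qquad s_{i+1}-s_i\ge\gamma>0.
$$

We claim that

$$
\mathcal V_{\mathcal D}(B,T)\ge\frac{(n-2)B}{4}\qquad\text{whenever }T\ge2B\lceil3n/\gamma\rceil. \tag{7}
$$

Let $f_t=0$ and $g_t(x)=x$. Put $v_i=a_i/(2\langle a_i,e_1\rangle)$, so that $\|v_i\|\le1$. A *block* $(i,\omega)$ consists of $B$ slots in which $\mathcal X_t$ is the segment $[-v_i,v_i]$, followed by $B$ slots with $\mathcal X_t=\{\omega v_i\}$.

By (2), these slots have exchange set $\mathcal D$. Playing $-\omega v_i$ in the first half of each block gives a feasible trajectory with price $0$ and peak at most $B$. The regret of every policy is zero.

Fix a policy and track the point

$$
(X,Y)=\frac2B\big(\langle\mathbb E\mathcal F_t,e_1\rangle,\ \langle\mathbb E\mathcal F_t,e_2\rangle\big),
$$

which is determined by the slots presented so far. A block $(i,\omega)$ moves it by $(\xi+\omega)(1,s_i)$, where $\xi\in[-1,1]$ does not depend on $\omega$.

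Let $h$ be the convex piecewise linear function with $h(0)=0$ and slope $s_i$ on $I_i=[i-1-n/2,\ i-n/2]$, extended linearly beyond these intervals. Since $|s_i|\le2$, we have $|h(X)|\le2|X|$. Use the potential $P=h(X)-Y$.

While $|X|,|Y|\le n/2-1$, choose $i\in\{2,\dots,n-1\}$ with $X\in I_i$. The two possible new abscissas $X'=X+\xi\pm1$ are 2 apart. One of them is therefore at distance at least $\frac12$ from $I_i$. Choose the corresponding $\omega$. The potential increases by

$$
h(X')-h(X)-s_i(X'-X)\ge\gamma/2 .
$$

Initially $P=0$, and $P<3n/2$ inside the square $|X|,|Y|\le n/2-1$. The point thus leaves the square within $\lceil3n/\gamma\rceil$ blocks. Fill the remaining slots with $\mathcal X_t=\{0\}$. Then

$$
\mathbb E\|\mathcal F_T\|\ge\|\mathbb E\mathcal F_T\|\ge(n-2)B/4,
$$

which proves (7).

**Part (b).** Let $e_1$ be an accumulation point of $\mathcal D$. Infinitely many $a\in\mathcal D$ have $\langle a,e_1\rangle\ge\frac12$, and the corresponding points $a/\langle a,e_1\rangle$ are distinct. Extend $e_1$ to an orthonormal basis. The coordinate of these points along some other basis vector $e_2$ takes infinitely many values. So (7) applies for every $n$, with some $\gamma>0$ depending on $n$.

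**Part (d).** By averaging, some arc $\{a:\langle a,e_1\rangle\ge\frac12\}$ contains at least $|\mathcal D|/3$ elements of $\mathcal D$. Their slopes are distinct, so (7) applies if $|\mathcal D|>6$. Otherwise the claim follows from (a).

**Part (c), lower bound.** Choose a nonconstant piece of the curve that contains a point $e_1$ and lies within distance 1 of it. For a suitable $e_2$, its slopes fill an interval of length $\phi>0$. So (7) applies for every $n$ with $\gamma=\phi/n$. For large $T/B$, take $n$ of order $\sqrt{\phi T/B}$. Bounded values of $T/B$ are covered by (a).

For the final assertion of the theorem, let $\mathcal D$ be the unit circle and let $Z_t$ be the segments and points used above. Replace the decision set by the unit disc and the cost by $\operatorname{dist}(x,Z_t)$. The same trajectory is still optimal and priced, and $\mathrm{OPT}_T=0$. If $x_t'$ is the projection of $x_t$ onto $Z_t$, then

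$$
\mathcal R_T^{\rm off}+\|\mathcal F_T\|\ge\Big\|\sum_tx_t'\Big\|.
$$

The projections form a policy for the original construction, so its lower bound carries over.

**Part (c), upper bound.** This is the standard analysis of dual ascent (compare [5], [7]). Post $\lambda_t=\mu\mathcal F_{t-1}$. Take a priced $u$, with price $\lambda^*$, such that $B_T(u)\le2B$. Put $y_t=g_t(x_t)-g_t(u_t)$ and $z_t=\sum_{s\le t}y_s$.

Then $\|y_t\|\le2$ and $\|\lambda_t/\mu-z_{t-1}\|\le2B$. By (2), $\langle y_t,\lambda_t-\lambda^*\rangle\le0$. It follows that

$$
\|z_t-\lambda^*/\mu\|^2\le\|z_{t-1}-\lambda^*/\mu\|^2+8B+4,
$$

and hence $\|\mathcal F_T\|\le2B+2/\mu+\sqrt{12BT}$. For the cost,

$$
\sum_t\big(f_t(x_t)-f_t(u_t)\big)\le-\sum_t\langle\lambda_t,y_t\rangle\le4\mu BT+\frac\mu2\Big(\sum_t\|y_t\|^2-\|z_T\|^2\Big)\le6\mu BT .
$$

As in (6), the cost of $u$ is at most $\mathrm{OPT}_T+2B$. Taking $\mu=1/\sqrt{BT}$ finishes the proof. ∎

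## Appendix D: Exchange Sets in the Applications

**Classification.** The response problem separates over applicants. Apply (2) to each applicant. Each nonzero term $(x^i-x'^i)(\chi_t^i-\bar\chi)$ is then a positive multiple of some $a\in\mathcal D$ with $\langle a,\lambda'-\lambda\rangle\ge0$. Summing gives (3).

**Electricity market.** A *circuit* is a nonzero vector of $\ker\mathbf A$ with minimal support. There are finitely many circuits up to scaling. Every $z\in\ker\mathbf A$ is a sum of circuits $k$ such that each $k^i$ lies between $0$ and $z^i$ [11]. Let $\mathcal D$ consist of the normalized nonzero vectors $\mathbf Gk$, where $k$ ranges over the circuits.

Let $x,x'$ respond to $\lambda,\lambda'$, and decompose $z=x-x'$ in this way. For each circuit $k$ in the decomposition, both $x-k$ and $x'+k$ are feasible. Convexity in each coordinate gives

$$
f_t(x-k)+f_t(x'+k)\le f_t(x)+f_t(x').
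$$

Optimality of the two responses gives

$$
f_t(x-k)-f_t(x)\ge\langle\lambda,\mathbf Gk\rangle,\qquad f_t(x'+k)-f_t(x')\ge-\langle\lambda',\mathbf Gk\rangle .
$$

Together these imply $\langle\mathbf Gk,\lambda'-\lambda\rangle\ge0$. Summing over the circuits gives (3). ∎

## Appendix E: Proof of Lemma 1

We use induction on $\dim E$. If a run ends during an epoch, the bounds below apply to the part of the epoch that was executed.

**Dimension one.** An epoch moves the output by $\frac32\rho$ and then by $\rho$. The radii sum to at most 2, so $L=5$.

For property 2, we show that each epoch starts with $|Q|\le1$ and $|\nu^*-c|\le\rho$. This holds initially.

In step 1, $|Q|\le3$. If the step ends, $sQ$ has increased by more than 1. By (4), some $y_t$ has sign $s$, which forces $s(\nu^*-c)\ge0$. Thus $\nu^*$ is within $\rho/2$ of the next center.

In step 2, $s(\nu^*-\nu_t)<0$, so every $sy_t\le0$. By (4), $sQ\le4$ throughout. Also $sQ$ stays positive, and if the step ends then $0<sQ\le1$. This restores the invariant and gives $K=4$.

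**Higher dimension, property 1.** Let $A$ and $L'$ be the largest values of $A_\theta$ and $L_\theta$ over the two lists. Every probe in an epoch has $\|p-c\|\le A\rho$ and $r\le\rho$. The path that starts at $c$, visits $p$, follows the probe's outputs and returns to $c$ therefore has length at most $2(A+L')\rho$.

An epoch has at most $N+\lceil4NH\rceil$ probes and moves the center by at most $\rho$. The radii sum to at most 2, so we may take

$$
L=4(A+L')\big(N+\lceil4NH\rceil\big)+2 .
$$

**Behavior of a probe.** Consider a run driven by $\nu^*$. The stopping rule and $\|w_t\|\le1$ give $\|W\|\le H_\theta$ throughout a probe.

*Claim.* Suppose $\|\nu^*-p-\xi\theta\|\le r$ for a real number $\xi$ with $|\xi|\ge A_\theta r$. If Probe$(\theta,p,r)$ stops, then $\operatorname{sign}(\xi)\langle\theta,W\rangle>1$.

To prove this, put $s=\operatorname{sign}\xi$ and $e=\nu^*-p-\xi\theta$. Property 1 for the inner rule gives $\|\nu_t'\|\le L_\theta$. Hence, during the probe,

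$$
\nu^*-\nu_t=\xi\theta+(e-r\nu_t'),\qquad \|e-r\nu_t'\|\le(1+L_\theta)r<|\xi|\sigma_\theta .
$$

Take any $a\in\mathcal D$ with $\langle a,\nu^*-\nu_t\rangle\ge0$. If $a\notin\theta^\perp$, the last display forces $s\langle a,\theta\rangle\ge\sigma_\theta$. If $a\in\theta^\perp$, then $\langle a,\pi_\theta e/r-\nu_t'\rangle\ge0$. We can therefore write $y_t=y_t'+y_t''$ with

$$
y_t'\in\mathcal C_{\mathcal D\cap\theta^\perp}(\pi_\theta e/r-\nu_t'),\qquad \sigma_\theta\|y_t''\|\le s\langle\theta,y_t\rangle. \tag{8}
$$

Suppose that the probe stops with $s\langle\theta,W\rangle\le1$. By (4), the sum of $s\langle\theta,y_t\rangle$ over the probe is at most 2. By (8), $\sum_t\|y_t''\|\le2/\sigma_\theta$. For every interval $I$ within the probe, it follows that

$$
\Big\|\sum_{t\in I}(\pi_\theta w_t-y_t')\Big\|\le\Big\|\sum_{t\in I}(w_t-y_t)\Big\|+\sum_{t\in I}\|y_t''\|\le\kappa_\theta .
$$

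So the inner run is driven by $\pi_\theta e/r$, which has norm at most 1. The induction hypothesis gives $\|\pi_\theta W\|\le K_\theta\kappa_\theta$.

Also, (4) and (8) give $s\langle\theta,W\rangle\ge-1$. Thus $\|W\|\le K_\theta\kappa_\theta+1=H_\theta-1$, contradicting the stopping rule. This proves the claim.

**Higher dimension, property 2.** We show that every epoch starts with

$$
\|\nu^*-c\|\le\rho,\qquad \|Q\|\le2H^2. \tag{9}
$$

This holds initially. Assume it for the current epoch, and put $p^*=(\nu^*-c)/\rho$.

*Step 1 locates the price.* If $p^*\in U_i$, the claim applies to the $i$th probe with

$$
\xi=\rho\|p_i-p_i'\|/2\ge\rho/4=A_{\theta_i}\rho r_i .
$$

If that probe stops, then $\langle\theta_i,W\rangle>1$, so $U_i$ is not the ball it deletes. Symmetrically, if $p^*\in U_i'$, then $U_i'$ is not the ball it deletes. Hence $p^*$ remains in $S$.

Suppose a point $s\in S$ had $\|s-p^*\|\ge\frac12$ at the end of step 1. Then $(s,p^*)$ would lie in some $U_i\times U_i'$. One of these two balls was deleted, which is a contradiction. The next center is therefore within $\rho/2$ of $\nu^*$. Throughout step 1 we have $\|Q\|\le2H^2+NH$.

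*Step 2 repays the imbalance.* The claim applies to each probe of step 2 with $\xi=-\rho A_\theta$, because $\|\nu^*-c\|\le\rho$. A probe that stops thus has $\langle\theta,W\rangle<-1$. Let $Q$ be the sum at its start. By the choice of $\theta$ and the bound $\|W\|\le H_\theta$,

$$
\big\langle Q/\|Q\|,\ W\big\rangle\le\langle\theta,W\rangle+\tfrac12<-\tfrac12 .
$$

Since $\|Q\|>2H^2$, this gives

$$
\|Q+W\|^2\le\|Q\|^2-\|Q\|+H^2\le\|Q\|^2-\tfrac12\|Q\|\le\big(\|Q\|-\tfrac14\big)^2 .
$$

Each completed probe of step 2 therefore lowers $\|Q\|$ by at least $\frac14$. At most $\lceil4NH\rceil$ of them restore $\|Q\|\le2H^2$, which proves (9) for the next epoch.

Finally, during any probe of step 2, whether or not it stops, $Q$ stays within $H$ of its starting value. Property 2 follows with

$$
K=2H^2+(N+1)H .\qquad∎
$$

## Appendix F: Proof of Lemma 2

This is the summation by parts used in [7]. Put $d_t=g_t(u_t)-g_t(x_t)$. Since $x_t$ responds to $\lambda_t$, we have $f_t(x_t)-f_t(u_t)\le\langle\lambda_t,d_t\rangle$. Moreover,

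$$
\sum_{t=1}^n\langle\lambda_t,d_t\rangle=\sum_{t=1}^n\Big\langle\lambda_t-\lambda_{t-1},\ \sum_{s=t}^nd_s\Big\rangle .
$$

Each inner sum has norm at most $2B_n(x)+2B_n(u)$, and the price increments have total norm at most $\ell$. ∎
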